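# Tight Corpus Bounds for Inferring Local and Separable Single Occurrence XML Schemas

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Bex, Neven and Vansummeren proved that an XML Schema Definition (XSD) can be inferred from positive examples if its content models are single occurrence expressions and its types depend only on the last $k$ names of a path. Their theorem asks for a corpus that can be exponential in the number $n$ of element names. We reduce the corpus and enlarge the class. First, we show that a single occurrence expression can be recovered in polynomial time from at most $9n$ suitably chosen edges of its automaton. Given $k$, this yields a learner for $k$-local single occurrence XSDs that needs $O(n^{k+1})$ documents, which is worst-case optimal for fixed $k\ge1$. Measured in distinct pairs of a context and an edge, its characteristic corpora are within a factor 11 of optimal on every nontrivial target. Second, we replace locality by $(k,\ell)$-separability, which allows types to depend on arbitrarily distant ancestors. Every XSD is $(k,\ell)$-separable for some $\ell$. Given $k$ and $\ell$, such single occurrence XSDs are inferred in polynomial time from $O(Nn^{\ell+1})$ documents, where $N$ counts the types after splitting them by $k$-context. For fixed $k,\ell$ with $k+\ell\geq1$, no learner has a smaller worst-case order.

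## 1. INTRODUCTION

A schema inferred from XML documents can only be trusted if the documents carry enough information to determine it. A completeness theorem for schema inference should therefore cover many schemas and ask for few documents.

The basic such theorem for XSDs is due to Bex, Neven and Vansummeren [6, Theorem 1]. It concerns *single occurrence* XSDs (SOXSDs), in which no content model mentions a name twice. It assumes that the target is *$k$-local*, meaning that the last $k$ names on the path to an element determine its type. Their algorithm *i*Local recovers such a target from every *$k$-complete* corpus.

Both the condition on the corpus and the locality assumption are restrictive. A $k$-complete corpus must show all short strings of each content model. For the root content model
$$(a_1+b_1),(a_2+b_2),\ldots,(a_{n/2}+b_{n/2}),$$
this takes $2^{n/2}$ documents. Locality excludes rules as simple as "a link never contains another link, at any depth":
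$$\mathit{text}\to(\texttt{span}[\mathit{text}]+\texttt{link}[\mathit{inner}])^*,\qquad \mathit{inner}\to\texttt{span}[\mathit{inner}]^*. \tag{$\star$}$$
With start type *text*, the paths $\texttt{span}^k$ and $\texttt{link}\,\texttt{span}^k$ end in the same $k$ names but admit different children. No local XSD is equivalent to $(\star)$.

**Setting.** We keep the model of [6]. The learner sees only valid documents. It must return an XSD equivalent to the target on every valid corpus that includes a certain *characteristic corpus*. By Gold's argument [15], this is impossible for all SOXSDs at once, so the learner receives parameters that delimit the class.

Besides the $k$ names above an element, we use the $\ell$ levels of content models below it. Roughly, an XSD is *$(k,\ell)$-separable* if two types that agree on both are either equivalent or have no fragment in common. The XSD $(\star)$ is $(0,1)$-separable.

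**Contributions.** Let $n\geq2$ bound the number of element names. All our algorithms run in time polynomial in the corpus.

- Every single occurrence regular expression has a *core* of at most $9n$ edges, out of the up to $\Theta(n^2)$ edges of its automaton. One algorithm recovers its language from every positive sample that covers the core (Theorem 1).

- Given $k$, every $k$-local SOXSD is inferred under a condition that is implied by $k$-completeness and can be met by $20n^{k+1}$ documents. On each target with at least one name, the number of distinct context–edge pairs needed is within a factor 11 of what any learner for the class needs (Theorem 2).

- Given $k$ and $\ell$, every $(k,\ell)$-separable SOXSD is inferred from $20Nn^{\ell+1}$ documents, where $N$ is its number of types after splitting by $k$-context (Theorem 3). The level $\ell=0$ already contains all $k$-local SOXSDs, and the levels together contain all SOXSDs.

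- For fixed parameters with $k+\ell\geq1$, both bounds on the number of documents are worst-case optimal up to a constant factor, even against computationally unbounded learners (Theorem 4).

**Outline.** Section 2 reviews earlier work and Section 3 fixes notation. Section 4 treats content models and local SOXSDs, and Section 5 treats separable SOXSDs. Section 6 proves the worst-case lower bounds, and Section 7 concludes.

## 2. RELATED WORK

**Content model inference.** Bex et al. [5] recover a single occurrence expression when the sample covers all edges of its automaton, and otherwise apply repair rules to obtain a superset. Freydenberger and Kötzing [14] compute an inclusion-minimal single occurrence language containing the sample.

Minimality alone does not give a subquadratic bound. Let $U$ and $V$ be disjoint sets of $q\ge2$ names, read as disjunctions, and let $a\in U$, $b\in V$. The expression $(((U-a),b?)+a),(V-b)?$ matches every string of $U,V$ except $ab$. So a minimal generalization can be wrong until all $q^2$ strings have been seen. We know of no earlier linear bound.

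Theorem 1 uses three classical tools. These are the star normal form of Brüggemann-Klein [8], the removal of back edges from strongly connected components [9, 14], and series-parallel networks [21]. What we add is that linearly many edges certify all of this structure, whichever further valid edges the sample contains. Kuriyama [16] obtains sparse characteristic samples from spanning trees in the different setting of substitutable languages.

**XSD inference.** Bex et al. [4] learn deterministic expressions with boundedly many occurrences of each name. They also prove a lower bound by deleting single strings from a target, a device we reuse in Section 6. Ciucanu and Staworko [11] learn schemas for unordered XML. Lampesberger [17] infers schemas from bounded windows of ancestors and siblings, and the contextual tree languages of Raeymaekers et al. [19] are specified by allowed patterns of bounded size. Neither of these last two classes contains $(\star)$. Indeed, for large $j$, each bounded pattern of the invalid nesting $\texttt{link}\,\texttt{span}^j\,\texttt{link}$ occurs in a valid document.

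**Learning of automata.** Separability combines two known ways of recognizing a state. Comparing states to a bounded depth goes back to Moore [18] and the $k$-tails method [7], and underlies conformance testing [10]. Identifying states that share a continuation is Angluin's reversibility [2], generalized by Fernau [13]. On documents without branching, $(k,0)$-separability is exactly $k$-reversibility. Least continuations are used to recognize states in learning with correction queries [20]. We apply these ideas to unranked documents whose content models must be learned at the same time, and determine the order of the corpus needed.

## 3. BACKGROUND

**XML fragments.** A *fragment*, or *document*, is a possibly empty sequence of elements. Each element has a name, and a fragment as its *content*. A *corpus* $\mathcal C$ is a nonempty finite set of documents. The set $\mathrm{paths}(\mathcal C)$ contains the empty path $\lambda$ and every sequence of names leading from the top level of a document to an element.

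For a set $P$ of paths, $\mathrm{frags}(\mathcal C,P)$ consists of the contents of the elements reached by paths in $P$, together with the documents themselves if $\lambda\in P$. The strings of top-level names of these fragments form $\mathrm{strings}(\mathcal C,P)$.

The *$k$-context* $p|_k$ of a path $p$ is its suffix of length $\min(k,|p|)$. We put
$$k\text{-strings}(\mathcal C,c)=\mathrm{strings}(\mathcal C,\{p: p|_k=c\}).$$
We fix an order on names and tags. Fragments are ordered first by number of elements and then lexicographically as sequences of tags.

**XML Schema Definitions.** Following [6], an XSD $D=(T,\rho,\tau,t_0)$ has a finite set $T$ of types and a start type $t_0$. Each type $t$ has a content model $\rho(t)$, built from $\lambda$ and names by concatenation, $+$, $?$, ${}^+$ and ${}^*$. For each name $a$ in $\rho(t)$ there is a child type $\tau(t,a)$. A fragment has type $t$ if its top-level string lies in $L(\rho(t))$ and the content of each top-level $a$-element has type $\tau(t,a)$.

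We write $\mathcal F(D)$ for the fragments of type $t_0$. Two XSDs are *equivalent* if these sets agree. A path $p$ is *valid* if following $\tau$ from $t_0$ along $p$ leads to some type $t$. In that case $L_p$ denotes $L(\rho(t))$, and $\mathcal F_p$ denotes the set of fragments of type $t$.

Targets have at least one valid document and are assumed *trim*: each type is reachable and has a fragment. To trim an XSD, replace names whose child type has no fragment by $\emptyset$, simplify, and drop unreachable types. This preserves $\mathcal F(D)$, as well as locality and single occurrence as defined below.

In a trim XSD, $L_p$ is the set of top-level strings of $\mathcal F_p$, and $\mathcal F_{pa}$ is the set of contents of top-level $a$-elements in $\mathcal F_p$. Hence the valid paths and the sets $L_p,\mathcal F_p$ depend only on $\mathcal F(D)$, and
$$\mathcal F_p=\mathcal F_q\ \Longrightarrow\ L_p=L_q\text{ and }\mathcal F_{pa}=\mathcal F_{qa}\text{ for every name }a\text{ of }L_p. \tag{1}$$

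**Locality.** An XSD is *$k$-local* if valid paths with the same $k$-context lead to the same type. We then write $L_c$ for the content language at context $c$. For an XSD $D$ with $m$ types, a corpus $\mathcal C\subseteq\mathcal F(D)$ is *$k$-complete* [6] if the following holds for every valid path $p$ of length at most $m+k+1$. The path occurs in $\mathcal C$, and $k\text{-strings}(\mathcal C,p|_k)$ contains every string of $L_p$ whose length is at most twice the number of names of $L_p$.

**Single occurrence.** A *SORE* is an expression in which no name is repeated. A *SOXSD* has only SOREs as content models. The *edges* of a string $a_1\cdots a_j$ are
$$(\mathsf{in},a_1),(a_1,a_2),\ldots,(a_j,\mathsf{out}),$$
and the empty string has the single edge $(\mathsf{in},\mathsf{out})$. Let $E(S)$ be the set of edges of the strings in $S$. An edge set $G$, viewed as an automaton, accepts the language $L(G)$ of strings all of whose edges are in $G$. We use two known facts.

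**Proposition 1.** ([3, 5]) *Every SORE language $L$ satisfies $L(E(L))=L$.*

In particular, SOREs can be tested for equivalence in polynomial time by comparing their edge sets.

**Proposition 2.** ([5, 14]) *There is a polynomial-time algorithm ToSore with the following property. Given an edge set $G$ in which every vertex lies on a walk from $\mathsf{in}$ to $\mathsf{out}$, it returns a SORE $r$ over the same names with $L(G)\subseteq L(r)$. Equality holds whenever $L(G)$ is a SORE language.*

**Characteristic corpora.** A *learner* $M$ maps corpora to XSDs. A corpus $\mathcal C_0\subseteq\mathcal F(D)$ is *characteristic* for $D$ if $M(\mathcal C)$ is equivalent to $D$ whenever $\mathcal C_0\subseteq\mathcal C\subseteq\mathcal F(D)$. The learner *identifies* a class if every member has a characteristic corpus (cf. [4, 12]). Our lower bounds rest on the standard tell-tale argument [1].

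**Lemma 1.** *If $M$ identifies $D$ and $D'$, and $\mathcal F(D')\subsetneq\mathcal F(D)$, then no characteristic corpus for $D$ is contained in $\mathcal F(D')$.*

*Proof.* Otherwise, take its union with a characteristic corpus for $D'$. On this union, the output of $M$ would be equivalent to both $D$ and $D'$. □

## 4. INFERENCE OF LOCAL SOXSDs

### 4.1 Inferring SOREs from linearly many edges

Algorithm 1 restores the edges missing from a sample in two phases. The first finds the iterated subexpressions, from the outside in. The second reconstructs the acyclic remainder, using longest paths to discover which names start at the same point of the expression.

Consider an acyclic edge set in which every vertex lies on a path from $\mathsf{in}$ to $\mathsf{out}$. Let $h(a)$ be the length of a longest path from $\mathsf{in}$ to $a$, and let $g(a)$ be the length of a longest path from $a$ to $\mathsf{out}$. For $b\ne\mathsf{in}$, let $\mathrm{pred}(b)$ be the in-neighbor of $b$ with largest $h$. For $a\neq\mathsf{out}$, let $\mathrm{succ}(a)$ be the out-neighbor of $a$ with largest $g$. Ties go to the least vertex in a fixed order.

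**Algorithm 1** *i*SORE

```
Input: a nonempty finite set S of strings, with n distinct names
 1: G := E(S);  H := G;  B := ∅
 2: while H has a cycle, for at most 2n rounds, do
 3:    K := a strongly connected component of H containing a cycle
 4:    X := vertices of K with a G-edge to a vertex outside K
 5:    Y := vertices of K with a G-edge from a vertex outside K
 6:    B := B ∪ (X × Y);  H := H − (X × Y)
 7: if H has a cycle, or a vertex of G is on no H-path from in to out,
       then return ToSore(G)
 8: compute pred and succ in H
 9: J := { (pred(succ(a)), pred(b)) : (a,b) ∈ H }
10: A := { (a,b) : a ≠ out, b ≠ in, and J has a possibly empty
                   path from pred(succ(a)) to pred(b) }
11: return ToSore(G ∪ A ∪ B)
```

The algorithm runs in polynomial time. By Proposition 2, it always returns a SORE over the names of $S$ that matches all of $S$.

**Theorem 1.** *Every SORE language $L$ with $n$ names has a set $\mathrm{core}(L)\subseteq E(L)$ of at most $\max(1,9n-1)$ edges with the following properties.*

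*(a) If $S\subseteq L$ is finite and $\mathrm{core}(L)\subseteq E(S)$, then $L(i\mathrm{SORE}(S))=L$.*

*(b) The core is nonempty and mentions every name of $L$. Each core edge occurs in a* core string, *that is, a string of $L$ of length at most $2n$ all of whose edges are in the core.*

*Proof.* For $n=0$, take the core $\{(\mathsf{in},\mathsf{out})\}$. For $n\ge1$, let $r$ be a SORE for $L$ built from names using binary concatenation, binary $+$, $?$ and ${}^+$. This is possible since $s^*=(s^+)?$ and $\lambda$ can be simplified away.

For an expression $s$, let $\Sigma_s$ be its set of names. Let $\mathrm{first}(s)$, $\mathrm{last}(s)$ and $\mathrm{follow}(s)$ be the first names, the last names and the pairs of adjacent names of its strings. Call $s$ *nullable* if it matches $\lambda$. Put
$$B(s)=\mathrm{last}(s)\times\mathrm{first}(s).$$
Follow pairs arise in just two ways. A concatenation $s,t$ contributes $\mathrm{last}(s)\times\mathrm{first}(t)$, and a *loop* $s^+$ contributes $B(s)$. Treating $\mathsf{in}$ and $\mathsf{out}$ as letters, we have $E(L)=\mathrm{follow}(\hat r)$ for $\hat r=(\mathsf{in},r),\mathsf{out}$.

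*Step 1: normal form.* We arrange that
$$\mathrm{follow}(s)\cap B(s)=\emptyset\quad\text{for every loop }s^+\text{ of }r. \tag{2}$$
This is the construction of [8], adapted to ${}^+$. Define
$$a^\circ=a,\quad (s+t)^\circ=s^\circ+t^\circ,\quad (s?)^\circ=s^\circ?,\quad (s^+)^\circ=s^\circ,$$
$$(s,t)^\circ=\begin{cases}s,t&\text{if neither operand is nullable,}\\ s^\circ,t&\text{if only }t\text{ is nullable,}\\ s,t^\circ&\text{if only }s\text{ is nullable,}\\ s^\circ+t^\circ&\text{if both are nullable.}\end{cases}$$
By induction, $s^\circ$ has the same names, first set, last set and nullability as $s$, and $\mathrm{follow}(s^\circ)=\mathrm{follow}(s)-B(s)$. Every loop of $s^\circ$ is a loop of $s$. Replacing each loop $s^+$ by $(s^\circ)^+$, innermost first, therefore establishes (2). It preserves the edge set, and hence the language.

Let $r^-$ be $r$ with all operators ${}^+$ erased, and let $E^-=E(L(r^-))$. Erasing changes no first set, last set or nullability. So $E^-$ consists of the pairs contributed by the concatenations of $\hat r$, all of which point from left to right in $\hat r$. We claim that
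$$E(L)=E^-\ \uplus\ \biguplus_{\text{loops }s^+}B(s) \tag{3}$$
is a disjoint union. An edge of $E^-$ with both ends in $\Sigma_s$ is contributed inside $s$, so it lies in $\mathrm{follow}(s)$. The same holds for $B(t)$ when $t^+$ lies inside $s$. By (2), none of these edges is in $B(s)$. Loops that are not nested have disjoint sets of names. This proves the claim.

Two nested loops with the same names would be separated only by unary operators, and would have the same nonempty set $B$. So distinct loops have distinct sets of names, and there are at most $2n-1$ loops.

We now choose the core in four groups. Throughout, $G$ is any edge set with $\mathrm{core}(L)\subseteq G\subseteq E(L)$.

*Step 2: entries and exits (at most $2n$ edges).* For a name $b$, let $t$ be the largest subexpression of $\hat r$ with $b\in\mathrm{first}(t)$. Then $t$ is the right operand of a concatenation $t',t$. Put one edge $(x,b)$ with $x\in\mathrm{last}(t')$ into the core. This edge comes from outside $\Sigma_s$ for every $s$ with $b\in\mathrm{first}(s)$. Symmetrically, choose one outgoing edge for each name.

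Conversely, consider an edge of $E(L)$ that enters $\Sigma_s$ from outside, at $b$. It is contributed by a proper ancestor of $s$. Thus $b$ is first in a subexpression containing $s$, and hence first in $s$. Therefore, for every subexpression $s$ of $r$,
$$\begin{aligned}\mathrm{first}(s)&=\{b\in\Sigma_s:(x,b)\in G\text{ for some }x\notin\Sigma_s\},\\ \mathrm{last}(s)&=\{a\in\Sigma_s:(a,y)\in G\text{ for some }y\notin\Sigma_s\}.\end{aligned}\tag{4}$$

*Step 3: loops (at most $3n-2$ edges).* For every loop $s^+$, we ensure that the core edges in $\mathrm{follow}(s^+)$ make $\Sigma_s$ strongly connected and contain a cycle. Treat the loops innermost first.

If $\Sigma_s=\{a\}$, add $(a,a)$. Otherwise, partition $\Sigma_s$ into the name sets of the maximal loops inside $s$ and the remaining singletons. There are $q\geq2$ blocks, each already strongly connected. The graph $\mathrm{follow}(s^+)$ is strongly connected, because any two strings of $s$ can be concatenated. Contract the blocks, and choose a spanning in-tree and a spanning out-tree with a common root. Add representatives of their at most $2(q-1)$ edges to the core.

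Each such loop merges $q$ blocks into one, so the numbers $q-1$ sum to at most $n-1$. Together with at most $n$ edges $(a,a)$, this gives the stated bound.

We claim that each round of lines 2–6 processes one outermost unprocessed loop $s^+$, with $X\times Y=B(s)$. Suppose this has held so far. By (3), $H$ then consists of the edges of $G$ that lie in $E^-$ or in $B(t)$ for an unprocessed loop $t^+$.

The names of the outermost unprocessed loops form disjoint intervals in $\hat r$. Every edge of $H$ stays within one such interval or points to the right. Hence every cycle lies within one interval. Conversely, each interval is strongly connected and contains a cycle, since none of the edges chosen for it above has been removed. So $K=\Sigma_s$ for an outermost unprocessed loop $s^+$, and (4) gives $X\times Y=B(s)$. This proves the claim.

It follows that all loops are processed within $2n$ rounds, and at line 7
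$$H=G\cap E^-,\qquad B=\bigcup_{\text{loops }s^+}B(s). \tag{5}$$

*Step 4: junctions (at most $2n+2$ edges).* Represent $(\mathsf{in},r^-),\mathsf{out}$ by an acyclic network with one source and one sink. Its nodes are called *junctions*.

- A letter $a$ is one labeled arc, from a junction $\mathrm{start}(a)$ to a junction $\mathrm{end}(a)$.
- Concatenation identifies the sink of the first operand with the source of the second.
- Disjunction identifies the two sources and the two sinks.
- The operator $?$ adds an unlabeled arc, called a *skip*, from source to sink.

By induction, the source–sink paths spell exactly the strings of the expression, and every arc lies on such a path. Also, every skip is parallel to a nonempty path of labeled arcs. Consequently,
$$(a,b)\in E^-\iff\text{zero or more skips lead from }\mathrm{end}(a)\text{ to }\mathrm{start}(b). \tag{6}$$

Compute $h$, $g$, $\mathrm{pred}$ and $\mathrm{succ}$ in $E^-$. Suppose that $(a,b)\in E^-$ and $\mathrm{end}(a)\neq\mathrm{start}(b)$. Replace the skips in (6) by labeled paths. The last letter $a'$ obtained is an in-neighbor of $b$ with $h(a')>h(a)$.

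Thus $\mathrm{pred}(b)$ is the least letter of largest $h$ among the letters ending at $\mathrm{start}(b)$. It depends only on that junction, and it determines that junction. Together with the symmetric argument for $\mathrm{succ}$, this gives
$$\mathrm{pred}(b)=\mathrm{pred}(b')\iff\mathrm{start}(b)=\mathrm{start}(b'),\qquad \mathrm{start}(\mathrm{succ}(a))=\mathrm{end}(a).$$
So we may use $\mathrm{pred}(b)$ as an identifier for $\mathrm{start}(b)$. The identifier of $\mathrm{end}(a)$ is then $\mathrm{pred}(\mathrm{succ}(a))$.

Add all edges $(\mathrm{pred}(b),b)$ and $(a,\mathrm{succ}(a))$ to the core. By (5) they lie in $H$, so the algorithm does not stop at line 7. Since $h(b)=h(\mathrm{pred}(b))+1$, following $\mathrm{pred}$ traces a longest path. Hence $h$ is the same in $H$ as in $E^-$, and therefore so is $\mathrm{pred}$. The same holds for $g$ and $\mathrm{succ}$. Line 8 thus computes the correct identifiers.

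*Step 5: skips (at most $2n-1$ edges).* Skips join at most $2n-1$ distinct pairs of junctions, since unary operators change neither source nor sink. For each such pair $(x,y)$ there are letters $a,b$ with $\mathrm{end}(a)=x$ and $\mathrm{start}(b)=y$. To find them, take a source–sink path through the skip and replace its other skips by labeled paths. Add $(a,b)$ to the core. It lies in $E^-$ by (6).

Read through the identifiers, every skip is now an arc of $J$. By (5) and (6), every arc of $J$ corresponds to a sequence of zero or more skips. So reachability in $J$ is reachability by skips, and $A=E^-$. By (3) and (5), $G\cup A\cup B=E(L)$. Propositions 1 and 2 give (a).

The core has at most $2n+(3n-2)+(2n+2)+(2n-1)=9n-1$ edges, and by Step 4 it mentions every name. Finally, extend a core edge $(a,b)$ backwards along $\mathrm{pred}$ and forwards along $\mathrm{succ}$. This gives a walk of core edges from $\mathsf{in}$ to $\mathsf{out}$ with at most $2n$ names. Its string lies in $L$ by Proposition 1, which proves (b). □

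We fix one core for each SORE language.

### 4.2 The algorithm for local targets

Let *i*Local⁺ be the algorithm *i*Local of [6] with *i*SORE as its content model learner. On input $(k,\mathcal C)$, its types are the $k$-contexts of the paths in $\mathcal C$, its start type is $\lambda$, and
$$\rho(c)=i\mathrm{SORE}(k\text{-strings}(\mathcal C,c)),\qquad\tau(c,a)=(ca)|_k.$$
It runs in polynomial time. Its output accepts all of $\mathcal C$, since each content model matches the strings from which it was inferred.

To build corpora, we must embed core edges in documents. For a target $D$, let $\theta$ be the largest number of elements in any of the least fragments $\min\mathcal F_p$.

**Lemma 2.** *Let $p$ be a valid path of a SOXSD with at most $n\ge1$ names. For each edge of $\mathrm{core}(L_p)$, some valid document shows that edge below $p$. Some valid document has $\min\mathcal F_p$ as a content at $p$. These documents can be chosen with at most $2n(\theta+1)(|p|+1)$ elements, and such that each string below a path $q$ is a core string of $L_q$ or the top-level string of $\min\mathcal F_q$.*

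*Proof.* Descend along $p$. At each proper prefix of $p$, use a core string containing the next name, and continue in one element with that name. At $p$, use a core string containing the given edge, or use $\min\mathcal F_p$, as required. Give every remaining element the least fragment of its type as content.

At most $|p|+1$ core strings are used, which gives the size bound. The last assertion holds because every content inside a least fragment is itself least for its type. □

An *observation* of $\mathcal C$ is a pair $(c,x)$ of a $k$-context $c$ and an edge $x\in E(k\text{-strings}(\mathcal C,c))$. For a $k$-local target, let $n_c$ be the number of names of $L_c$. Let $e=\sum_c n_c$, where $c$ ranges over the contexts of valid paths. With at most $n\geq2$ names, we have $e\leq 2n^{k+1}$.

**Theorem 2.** *Let $D$ be a $k$-local SOXSD with $e\geq1$.*

*(a) Suppose that $\mathcal C\subseteq\mathcal F(D)$ and $\mathrm{core}(L_c)\subseteq E(k\text{-strings}(\mathcal C,c))$ for every context $c$ of $D$. Then $i\mathrm{Local}^+(k,\mathcal C)$ is equivalent to $D$. Every $k$-complete corpus meets this condition.*

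*(b) The condition is met by a corpus with at most $10e$ documents and at most $11e$ observations. This corpus is characteristic for $D$.*

*(c) For any learner that identifies all $k$-local SOXSDs, every characteristic corpus for $D$ has at least $e$ observations.*

*Proof.* (a) Cores are nonempty, so the contexts occurring in $\mathcal C$ are exactly those of $D$. By Theorem 1(a), the language inferred for $c$ is $L_c$. The output therefore has the same valid paths as $D$, with the same content languages, and is equivalent to $D$.

Now let $D$ have $m$ types and let $\mathcal C$ be $k$-complete. Every context $c$ is the context of a valid path of length at most $m+k-1$. Indeed, if $|c|<k$, then $c$ is itself such a path. Otherwise, take a valid path $p'c$ and replace $p'$ by a shortest path to the same type. So $k\text{-strings}(\mathcal C,c)$ contains all core strings of $L_c$, and these cover the core by Theorem 1(b).

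(b) Take one document from Lemma 2 for each context and each of its core edges. A context with $n_c=0$ is not the start context, so it has the form $(c'a)|_k$ with $a$ a name of $L_{c'}$. There are at most $e$ such contexts. Each accounts for one document and one observation.

A context with $n_c\geq1$ accounts for at most $9n_c-1$ documents. Its observations are core edges or edges of the top-level string of its least fragment. That string repeats no name, since by Proposition 1 a repetition could be cut out. It therefore has at most $n_c+1$ edges, and the context has at most $10n_c$ observations. Summing gives both bounds. The condition in (a) is preserved when valid documents are added, so the corpus is characteristic.

(c) Let $\mathcal C$ be characteristic. Call a pair $(c,a)$, with $a$ a name of $L_c$, *missing* if $a$ does not occur in $k\text{-strings}(\mathcal C,c)$. Suppose some pair is missing. Choose a shortest valid path $pa$ such that $(c,a)$ is missing for $c=p|_k$. The context $c$ occurs in $\mathcal C$, because either $p=\lambda$ or the pair for the last step of $p$ is not missing.

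Rewrite $D$ with its contexts as types. In the content model of $c$, replace $a$ by $\emptyset$ and simplify. The resulting language contains $k\text{-strings}(\mathcal C,c)$, so it is nonempty and is a SORE language. After trimming, we obtain a $k$-local SOXSD $D'$ with $\mathcal C\subseteq\mathcal F(D')\subseteq\mathcal F(D)$. The second inclusion is strict, since $pa$ is no longer valid. This contradicts Lemma 1.

Hence none of the $e$ pairs is missing. Each pair $(c,a)$ gives its own observation of the form $(c,(y,a))$. □

## 5. INFERENCE OF SEPARABLE SOXSDs

**Separability.** The two types of $(\star)$ cannot be told apart from nearby ancestors, but their content models differ. To exploit such differences, define the *$\ell$-view* of a valid path by
$$\mathrm{view}_\ell(p)=\{(u,L_{pu}) : |u|<\ell,\ pu\text{ valid}\}.$$

**Definition 1.** *An XSD is* $(k,\ell)$-separable *if, for all valid paths $p,q$ with $p|_k=q|_k$ and $\mathrm{view}_\ell(p)=\mathrm{view}_\ell(q)$, the sets $\mathcal F_p$ and $\mathcal F_q$ are equal or disjoint.*

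Increasing $k$ or $\ell$ weakens the condition. If distinct types have distinct content languages, the XSD is $(0,1)$-separable whatever $\tau$ is. Each of these classes contains infinitely many inequivalent SOXSDs even over one name. For example, the SOXSD whose only document consists of $j$ nested $a$-elements is $(0,0)$-separable for every $j$.

**Proposition 3.** *(a) A $k$-local XSD is $(j,k-j)$-separable for every $0\le j\le k$. (b) Every XSD with $m$ types is $(0,m-1)$-separable.*

*Proof.* (a) Let $p,q$ have equal $j$-contexts and equal $(k-j)$-views. We show by induction on $|u|$ that $pu$ is valid iff $qu$ is, and that $L_{pu}=L_{qu}$ when they are. Validity is decided by the content language one step earlier. Equality of the languages follows from the views if $|u|<k-j$, and from $(pu)|_k=(qu)|_k$ otherwise. Hence $\mathcal F_p=\mathcal F_q$.

(b) This is Moore's argument [18]. Write $s\sim_i t$ if the types $s,t$ have equal $i$-views. Then $s\sim_{i+1}t$ iff they have the same content language and $\tau(s,a)\sim_i\tau(t,a)$ for all its names $a$. So the partitions refine each other and stay fixed once two consecutive ones agree. As $\sim_0$ has one block, they are fixed from $\sim_{m-1}$ on. Types with equal views at all depths have the same fragments. □

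Write $p\approx q$ if $p|_k=q|_k$ and $\mathcal F_p=\mathcal F_q$. By (1), $p\approx q$ implies $pa\approx qa$ for every name $a$ of $L_p$. The number $N$ of classes of valid paths is the *$k$-index* of the XSD. It is at most the number of reachable pairs of a $k$-context and a type. In particular, $N\le m$ for $k=0$.

For a class $s$, let $\mathrm{short}(s)$ be the set of its shortest paths. Their common length is the *depth* of $s$. Since $\approx$ is preserved by extensions, a prefix of a shortest path is shortest in its own class. Hence all depths are below $N$.

**Definition 2.** *A corpus $\mathcal C\subseteq\mathcal F(D)$ is* $(k,\ell)$-adequate *for a SOXSD $D$ if the following hold for every class $s$, every $p\in\mathrm{short}(s)$ and every $u$ with $pu$ valid.*

*(A1) If $|u|\leq\ell$, then $\mathrm{core}(L_{pu})\subseteq E(\mathrm{strings}(\mathcal C,\mathrm{short}(s)u))$.*

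*(A2) If $|u|\leq1$, then $\min\mathcal F_{pu}\in\mathrm{frags}(\mathcal C,\mathrm{short}(s)u)$.*

Here $Pu=\{pu:p\in P\}$. By (1), the requirements do not depend on the choice of $p$. The evidence may be spread over different shortest paths and different documents.

**The algorithm.** Let $P\subseteq\mathrm{paths}(\mathcal C)$ be a nonempty set of paths with a common $k$-context $c$. Define $\mathrm{label}(P)$ as the triple consisting of $c$, the estimated view
$$\{(u,L(i\mathrm{SORE}(\mathrm{strings}(\mathcal C,Pu)))) : |u|<\ell,\ Pu\cap\mathrm{paths}(\mathcal C)\neq\emptyset\},$$
and $\min\mathrm{frags}(\mathcal C,P)$. Languages are represented by their edge sets.

A corpus may contain long paths with very little data below them, and their labels can be wrong. Algorithm 2 avoids such paths by working breadth-first and extending only the shortest paths to each type.

**Algorithm 2** *i*Sep

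```
Input: k, ℓ and a corpus C
 1: create a start type t0 with label({λ}), depth 0, pool(t0) = {λ}
 2: for d = 0, 1, ..., as long as some type has depth d, do
 3:    for each type t of depth d do
 4:       ρ(t) := iSORE(strings(C, pool(t)))
 5:       for each name a in ρ(t) do
 6:          Q := pool(t)a ∩ paths(C)
 7:          if no type has label(Q), create one,
                with depth d+1 and an empty pool
 8:          τ(t,a) := the type with label(Q)
 9:          if τ(t,a) has depth d+1, add Q to its pool
10: if the resulting XSD accepts all of C, return it
11: return iLocal⁺(k, C)
```

**Theorem 3.** *The algorithm iSep returns a SOXSD accepting $\mathcal C$. Its running time is polynomial in the size of $\mathcal C$, with degree independent of $k$ and $\ell$. Let $D$ be a $(k,\ell)$-separable SOXSD with $k$-index $N$ and at most $n\geq2$ names.*

*(a) On every $(k,\ell)$-adequate corpus for $D$, the output is equivalent to $D$ and has $N$ types.*

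*(b) There is an adequate, and hence characteristic, corpus of at most $20Nn^{\ell+1}$ documents, each with at most $2n(\theta+1)(N+\ell+1)$ elements.*

*Proof.* Every set $Q$ is nonempty, because *i*SORE introduces no new names. A pool at depth $d$ contains paths of length $d$, and by induction on $d$ the pools are disjoint. Hence at most $|\mathrm{paths}(\mathcal C)|$ types and labels are computed. Each label needs at most that many calls of *i*SORE. This gives the time bound. Lines 10–11 ensure that $\mathcal C$ is accepted.

(a) Define the *signature* of a valid path by
$$\sigma(p)=(p|_k,\ \mathrm{view}_\ell(p),\ \min\mathcal F_p).$$
If $p\approx q$, then $\sigma(p)=\sigma(q)$ by (1). If $\sigma(p)=\sigma(q)$, then $\mathcal F_p$ and $\mathcal F_q$ share a fragment, and separability gives $p\approx q$. So signatures correspond exactly to classes.

Next, let $p\in\mathrm{short}(s)$, and let $pv$ be valid with $|v|\le1$. We claim that
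$$\mathrm{label}(\mathrm{short}(s)v\cap\mathrm{paths}(\mathcal C))=\sigma(pv). \tag{7}$$
The contexts agree. All contents at $\mathrm{short}(s)v$ lie in $\mathcal F_{pv}$, and the least one is present by (A2). So the third components agree.

For the views, let $|u|<\ell$. If $pvu$ is invalid, then all paths in $\mathrm{short}(s)vu$ are invalid by (1), and none occurs in $\mathcal C$. If $pvu$ is valid, the strings below these paths lie in $L_{pvu}$. They cover its core by (A1), since $|vu|\le\ell$. By Theorem 1, *i*SORE returns $L_{pvu}$. This proves (7).

We now prove the following invariant. At the start of round $d$, the types correspond bijectively to the classes of depth at most $d$. The type of a class $s$ has the depth of $s$, has the signature of $s$ as its label, and has pool $\mathrm{short}(s)\cap\mathrm{paths}(\mathcal C)$.

For $d=0$ this follows from (7) with $p=v=\lambda$. In round $d$, let $t$ correspond to a class $s$ of depth $d$, and let $p\in\mathrm{short}(s)$. By (A1) with $u=\lambda$, line 4 gives $L(\rho(t))=L_p$. By (7), line 8 sends $(t,a)$ to the type labeled $\sigma(pa)$.

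Every class of depth $d+1$ contains such a path $pa$, and every such path lies in a class of depth at most $d+1$. So the types created in this round are exactly those for the classes of depth $d+1$. The shortest paths of such a class are exactly its members $p'a$ with $p'$ shortest in a class of depth $d$. Line 9 collects those that occur in $\mathcal C$. This proves the invariant.

Thus the algorithm builds one type per class, with the correct content language and child types. The result is equivalent to $D$, and is returned in line 10.

(b) Condition (A1) asks for at most $9nN(1+n+\cdots+n^\ell)\le18Nn^{\ell+1}$ edges. Condition (A2) asks for at most $N(1+n)\leq2Nn$ fragments. Lemma 2 supplies one document for each, at a path of length at most $N+\ell$. Adequacy is preserved when valid documents are added. □

The document sizes cannot be bounded polynomially in $N$ and $n$ alone. With the rules $t_i\to a[t_{i+1}],b[t_{i+1}]$ for $i<m$ and $t_m\to\lambda$, the only valid document is exponentially large.

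## 6. LOWER BOUNDS

Let $\mathrm{chain}(w)$ be the document in which the names of the string $w$ are nested inside one another. For a nonempty finite prefix-free set $W$ of nonempty strings, define a SOXSD $D_W$ as follows. Each proper prefix $p$ of a string in $W$ has its own type, whose content model is the disjunction of the names that can follow $p$. The strings of $W$ themselves share one type, with content model $\lambda$. Then $\mathcal F(D_W)=\{\mathrm{chain}(w):w\in W\}$.

By Lemma 1, if a learner identifies both $D_W$ and $D_{W-\{w\}}$, then every characteristic corpus for $D_W$ contains $\mathrm{chain}(w)$.

**Theorem 4.** *Let $q\geq2$.*

*(a) Let $k\geq1$ and $n=(k+1)q$. There is a 1-local SOXSD with $n$ names and $k$-index at most $3q^k$ with the following property. For any learner that identifies all $k$-local SOXSDs, each of its characteristic corpora has at least $q^{k+1}$ documents.*

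*(b) Fix $k\ge0$ and $\ell\geq1$. Let $h\geq\max(k,1)$ satisfy $2q^h\leq2^q$, and let $n=(\ell+3)q$. There is a $(0,\ell)$-separable SOXSD with at most $n$ names and $k$-index $N=\Theta(q^h)$ with the following property. For any learner that identifies all $(k,\ell)$-separable SOXSDs, each of its characteristic corpora has at least $q^{h+\ell+1}=\Omega(Nn^{\ell+1})$ documents. The implied constants depend only on $k$ and $\ell$.*

*Proof.* (a) Take disjoint sets $A_1,\ldots,A_{k+1}$ of $q$ names, and let $W=A_1\cdots A_{k+1}$. The SOXSD $D_W$ is equivalent to a 1-local one. Its $k$-index is $(1+q+\cdots+q^k)+q^k\leq3q^k$.

For every nonempty $W'\subseteq W$, the SOXSD $D_{W'}$ is $k$-local. Indeed, a valid path of length at most $k$ is its own context. The remaining valid paths are the only ones that end in $A_{k+1}$, and they share a type. So all $q^{k+1}$ chains are needed.

(b) Take disjoint sets $A,Z,B_0,\ldots,B_\ell$ of $q$ names. The set $A^{\le h}$ of strings over $A$ of length at most $h$ has fewer than $2q^h\le 2^q$ members. We can therefore assign distinct nonempty sets $Z_p\subseteq Z$ to all $p\in A^{\le h}$. Put
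$$W_0=\{pz:p\in A^{\leq h},\ z\in Z_p\},\qquad W_1=A^hB_0\cdots B_\ell,\qquad W=W_0\cup W_1.$$
The set $W$ is prefix-free. Let $W_0\subseteq W'\subseteq W$. We show that in $D_{W'}$ the $\ell$-view of a valid path $p$ determines $\mathcal F_p$. The view includes $L_p$, and $L_p$ reveals which of the following cases applies.

- If $p\in A^{\le h}$, then $L_p\cap Z=Z_p$ is nonempty and determines $p$.
- If $p\in W'$, then $L_p=\{\lambda\}$, and $\mathcal F_p$ contains only the empty fragment.
- Otherwise $p\in A^hB_0\cdots B_i$ with $0\le i<\ell$. Then $L_p$ is a nonempty subset of $B_{i+1}$, which determines $i$. The set $\mathcal F_p$ consists of the chains of the valid continuations of $p$ of length $\ell-i$. The view determines all valid continuations of length at most $\ell$.

Thus every such $D_{W'}$ is $(0,\ell)$-separable, and hence $(k,\ell)$-separable. A characteristic corpus for $D_W$ must therefore contain all $q^{h+\ell+1}$ chains of $W_1$.

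In $D_W$, the paths in $A^{\le h}$ lie in distinct classes. The other paths have $\ell+1$ distinct sets $\mathcal F_p$, and there are at most $(n+1)^k$ contexts. Hence
$$q^h\leq N\leq2q^h+(\ell+1)(n+1)^k=O(q^h).\qquad\square$$

Part (a) matches the bound $20n^{k+1}$ from Theorem 2. By Proposition 3(a), it also matches Theorem 3 for $\ell=0$ and $k\geq1$. Part (b) matches Theorem 3 for $\ell\geq1$, for values of $N$ ranging from polynomial to exponential in $n$.

Part (a) also bears on the question, raised in [6], of how to choose $k$. Suppose a learner selects $k\le K$ from the data in any way, and identifies all $K$-local SOXSDs. It then needs $(n/(K+1))^{K+1}$ documents on certain targets for which $k=1$ would have sufficed. In this model, automatic selection cannot avoid the cost of the largest value allowed.

## 7. CONCLUSIONS

For fixed $k\ge1$, the worst-case number of documents needed to identify $k$-local SOXSDs is $\Theta(n^{k+1})$, and a polynomial-time learner attains it. The reason is that linearly many edges suffice to recover each content model. Locality can moreover be weakened to $(k,\ell)$-separability, for which the worst-case number is $\Theta(Nn^{\ell+1})$ when $k,\ell$ are fixed and $k+\ell\ge1$.

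Our optimality result for individual targets counts observations. We do not know whether one learner can also come within a constant factor of the fewest documents on every target. The behavior of the algorithms on real corpora that miss part of a core remains to be studied.

## 8. REFERENCES

[1] D. Angluin. Inductive inference of formal languages from positive data. *Information and Control*, 45(2):117–135, 1980.

[2] D. Angluin. Inference of reversible languages. *J. ACM*, 29(3):741–765, 1982.

[3] J. Berstel and J.-É. Pin. Local languages and the Berry–Sethi algorithm. *Theor. Comput. Sci.*, 155(2):439–446, 1996.

[4] G. J. Bex, W. Gelade, F. Neven, and S. Vansummeren. Learning deterministic regular expressions for the inference of schemas from XML data. *ACM Trans. Web*, 4(4), 2010. arXiv:1004.2372.

[5] G. J. Bex, F. Neven, T. Schwentick, and K. Tuyls. Inference of concise DTDs from XML data. In *VLDB*, pages 115–126, 2006.

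[6] G. J. Bex, F. Neven, and S. Vansummeren. Inferring XML Schema Definitions from XML data. In *VLDB*, pages 998–1009, 2007.

[7] A. W. Biermann and J. A. Feldman. On the synthesis of finite-state machines from samples of their behavior. *IEEE Trans. Computers*, 21(6):592–597, 1972.

[8] A. Brüggemann-Klein. Regular expressions into finite automata. *Theor. Comput. Sci.*, 120(2):197–213, 1993.

[9] P. Caron and D. Ziadi. Characterization of Glushkov automata. *Theor. Comput. Sci.*, 233:75–90, 2000.

[10] T. S. Chow. Testing software design modeled by finite-state machines. *IEEE Trans. Software Eng.*, 4(3):178–187, 1978.

[11] R. Ciucanu and S. Staworko. Learning schemas for unordered XML. In *DBPL*, 2013. arXiv:1307.6348.

[12] C. de la Higuera. Characteristic sets for polynomial grammatical inference. *Machine Learning*, 27(2):125–138, 1997.

[13] H. Fernau. Identification of function distinguishable languages. In *ALT*, pages 116–130, 2000.

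[14] D. D. Freydenberger and T. Kötzing. Fast learning of restricted regular expressions and DTDs. *Theory Comput. Syst.*, 57(4):1114–1158, 2015.

[15] E. M. Gold. Language identification in the limit. *Information and Control*, 10(5):447–474, 1967.

[16] T. Kuriyama. Observer–fragmentation–exposure tradeoffs: from rectangular CFG exposure to ordered MCFG scheduling. arXiv:2609.34560, 2026.

[17] H. Lampesberger. A grammatical inference approach to language-based anomaly detection in XML. arXiv:1306.5898, 2013.

[18] E. F. Moore. Gedanken-experiments on sequential machines. In *Automata Studies*, pages 129–153. Princeton University Press, 1956.

[19] S. Raeymaekers, M. Bruynooghe, and J. Van den Bussche. Learning (k,l)-contextual tree languages for information extraction. In *ECML*, pages 305–316, 2005.

[20] C. Tîrnăucă and T. Knuutila. Polynomial time algorithms for learning k-reversible languages and pattern languages with correction queries. In *ALT*, 2007.

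[21] J. Valdes, R. E. Tarjan, and E. L. Lawler. The recognition of series parallel digraphs. *SIAM J. Comput.*, 11(2):298–313, 1982.
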